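# Emulate Full Supervision in Multiple Instance Learning: $N$ Instance Labels Cost $N^{2-1/n}$ Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multiple instance learning* (MIL), labels are attached to bags, and a bag is positive when at least one of its instances is. Peng and Zhang showed that bag labels give an unbiased estimate of the instance-level risk of a fixed classifier. Their estimator pools the instances and ignores which bag each came from. In this paper, we ask how many bags are needed to reproduce the expected output of an *arbitrary* supervised procedure that uses $N$ labeled instances, and whether the grouping helps. For bags of size $n$, we prove that $\Theta(N^{2-1/n}/\epsilon^2)$ bags are necessary and sufficient for root mean squared error $\epsilon$. Every method that only pools the instances needs $\Omega(N^2/\epsilon^2)$. The upper bound rests on a new unbiased risk estimator that uses the bag constraint as a control variate and has optimal variance. The result extends to every finite design of binary bags with conditionally independent instances.

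## 1 Introduction

An MIL learner observes bags of instances and one label per bag. In many applications it must nevertheless predict the labels of single instances. Peng and Zhang [2019] addressed this by rewriting the instance-level risk in terms of observable quantities, given the class prior. In their experiments, minimizing the resulting estimate came close to a fully supervised model, which they call Sup.

Their work treats two sources of information separately. The risk estimator, which defines their method IMIL, uses only the pool of instances from positive bags and the pool from negative bags. The requirement that each positive bag contain a positive instance enters afterwards, as a constraint in their method BIMIL. This suggests two questions. Could the predictions and the test error of Sup have been computed from the bags alone, whatever algorithm Sup runs? And what is the bag constraint worth for this purpose?

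A small example indicates the answer. Suppose a region holds a fraction $q$ of the negative instances, and we must decide whether it holds a fraction $1/N$ or $2/N$ of the positive ones. About $N$ labeled instances suffice. Comparing the two pools takes about $qN^2$ bags. Alternatively, we can wait for positive bags that lie entirely inside the region, since each proves that a positive instance fell there. This takes about $N/q^{n-1}$ bags. The two costs meet at $q=N^{-1/n}$, where both equal $N^{2-1/n}$.

In this work, we prove that no distribution and no supervised procedure is harder than this example. Our contributions are as follows.

- We construct an unbiased estimator of the instance-level risk. If the loss has variance at most $\delta$, its variance from $M$ bags is $O(\delta^{1/n}/M)$, and this is optimal (Theorem 1).
- We determine the minimax error of emulating a supervised procedure, up to constant factors, jointly in $N$ and $M$ (Theorem 2). The bag constraint is worth a factor of at least $N^{1/n}$ over any pooled method.
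- We transfer supervised sample complexity to MIL for every family of distributions, with the same optimal exponent (Theorem 3).

## 2 Related Work

Blum and Kalai [1998] reduced MIL with independent instances to learning with one-sided noise. Sabato and Tishby [2012] bounded the sample complexity of bag prediction, and Doran and Ray [2016] proved instance-level learnability under a generative model. These results concern learning a hypothesis class.

The estimator of Peng and Zhang belongs to the family of linear risk corrections [Natarajan et al., 2013; du Plessis et al., 2015; Lu et al., 2019]. Van Rooyen and Williamson [2015] used such corrections to compare clean and corrupted data, and showed that standard square-root rates survive an invertible corruption. For general testing problems, a noisy channel can square the sample size. Pensia et al. [2023] study this under local privacy. These works corrupt each example separately, so the observed law is linear in the clean one. The law of a bag has degree $n$, and the higher-order terms produce our exponent. For label proportions, Applebaum et al. [2025] give an unbiased estimator whose variance does not grow with the bag size, and Ma et al. [2026] match higher moments within bags. We know of no earlier emulation bound with an exponent strictly between one and two.

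Hopkins et al. [2022] run a learner on all labelings of an unlabeled sample and validate the outputs. Combined with the Peng–Zhang estimator, this matches the *risk* of an $N$-sample learner to within $\epsilon$ from $O(N/\epsilon^2)$ bags. It does not reproduce the learner's output. Its bound is incomparable with Theorem 3: it is better for very large $N$, and it gives $\epsilon^{-3}$ when $N\asymp1/\epsilon$.

We borrow four ideas. Turning "at least one" into a vanishing product appears in Arora and Ge [2011]. Correcting a preliminary estimate by one Newton step is classical. Replacing one sample at a time follows the tensorization of the less-noisy order of Körner and Marton [1977]. The quantities we estimate are the regular functionals of Hoeffding [1948].

## 3 Preliminaries and Problem Statement

### 3.1 Multiple Instance Learning

Let $P_0,P_1$ be unknown class-conditional distributions on a measurable space $\mathcal X$, and let $\pi_0,\pi_1>0$ be the known class priors. A labeled instance $Z=(X,Y)$ has law $P$, under which $Y=y$ with probability $\pi_y$ and then $X\sim P_y$. We write $Pg=\int g\,dP$.

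A *design* is a finite list of bag types. Type $t$ has a size $n_t$ and an exchangeable law for its hidden labels $(Y_1,\dots,Y_{n_t})$. Given the labels, the instances are independent with $X_i\sim P_{Y_i}$. A *round* consists of one independent bag of each type. We observe the types and instances of $M$ independent rounds.

In an *MIL design*, each type is either negative, with all labels $0$, or positive, with at least one label $1$. This covers both the i.i.d. model and the data generator of Peng and Zhang.

We assume that two types have known, distinct rates $\theta_-<\theta_+$, where the rate of a type is $\Pr(Y_1=1)$. In MIL with one bag size, $\theta_-=0$, and $\theta_+$ is determined by the class prior and the fraction of positive bags. Let $X^-,X^+$ be the first instances of these two bags in a round, and put $\alpha=(1-\theta_-)/(\theta_+-\theta_-)$. Then

$$\ell(\psi)=\alpha\,\psi(X^+)+(1-\alpha)\,\psi(X^-)\quad\text{satisfies}\quad \mathbb E\,\ell(\psi)=P_1\psi. \tag{1}$$

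This is the usual linear correction. Exchanging the class names gives one for $P_0\psi$.

### 3.2 Certificate Size

For $y\in\{0,1\}$, let $s_y$ be the least $k$ such that, for some type of size at least $k$, the first $k$ labels include $y$ almost surely. We call these $k$ instances a *certificate* for class $y$. Put $s_y=\infty$ if there is none. The *certificate size* of the design is

$$s=\max(s_0,s_1),\qquad\text{with the convention } 1/\infty=0.$$

In MIL, $s_0=1$. In the standard case, positive bags have size $n$ and contain exactly one positive instance with nonzero probability. Then $s=n$.

Our estimators use only the priors, $\theta_\pm$, the values $s_y$ and the types that attain them. Throughout, $c,C>0$ depend only on the design and the priors, and may change from line to line.

### 3.3 Emulation of a Supervised Procedure

For a measurable $\phi:(\mathcal X\times\{0,1\})^N\to[0,1]$, define

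$$F_\phi(P)=\mathbb E\,\phi(Z_1,\dots,Z_N),\qquad Z_i\ \text{i.i.d. from }P.$$

Examples are the acceptance probability of a test and the mean prediction of a training algorithm at a given point. The expected test error of an algorithm trained on $N-1$ examples is another. The algorithm need not be stable or minimize any objective. Internal randomness is averaged into $\phi$.

The *emulation problem* is to estimate $F_\phi(P)$ from $M$ rounds, uniformly over $P_0$ and $P_1$. In an MIL design, an estimator is *pooled* if it sees only two multisets: the instances of all positive bags, and those of all negative bags.

## 4 Methodology

We first treat one labeled instance and then $N$ of them. The lower bounds are proved in Section 5.

### 4.1 Estimate the Risk with the Bag Constraint

The instance-level risk of a classifier $f$ is $Pg$, where $g(x,y)=L(f(x),y)$. The variance of a linear correction depends on how $g(\cdot,1)$ varies over *negative* instances. It can therefore be of order $1/M$ even when $\operatorname{Var}_Pg$ is tiny.

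**Theorem 1.** *Let $\delta\in(0,1]$ and $M\ge C\delta^{-(1-1/s)}$. For every $g$ with values in $[0,1]$, there is an estimator $\hat R$ such that, for all $P_0,P_1$,*

$$\mathbb E\hat R=Pg,\qquad \operatorname{Var}\hat R\le \frac{C\,\delta^{-(1-1/s)}}{M}\,\bigl(\operatorname{Var}_Pg+\delta\bigr).$$

*In particular, $\operatorname{Var}\hat R\le C\delta^{1/s}/M$ whenever $\operatorname{Var}_Pg\le\delta$. For some $g$, every unbiased estimator has variance at least $c\,\delta^{1/s}/M$ at some $P$ with $\operatorname{Var}_Pg\le\delta$.*

The main step concerns nonnegative functions.

**Lemma 1.** *Suppose $k=s_1$ satisfies $2\le k<\infty$. For $\psi:\mathcal X\to[0,1]$ and an integer $\lambda\ge1$, there is an unbiased estimator of $P_1\psi$ that uses $(k+3)\lambda$ rounds and has variance at most $C(P_1\psi^2+\lambda^{-k/(k-1)})$.*

*Proof.* Write

$$p=P_1\psi,\quad q=P_0\psi,\quad b=P_1\psi^2,\quad v=p+q,\quad m=\lambda^{1/(k-1)}.$$

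Thus $p^2\le b$, $v\le2$ and $m\le\lambda$. We must show that the variance is at most $C(b+1/(m\lambda))$. If $v=0$, the estimator below vanishes almost surely, so assume $v>0$.

A certificate contains a positive instance. Hence $\prod_{i\le k}(\psi(X_i)-p)$ has mean zero, and we use this equation to correct the linear estimate.

*Construction.* Compute the following from $k+3$ disjoint sets of $\lambda$ rounds.

1. Let $\hat p_1,\dots,\hat p_k$ be independent averages of $\ell(\psi)$.
2. From $\lambda$ certificates $(X_{j1},\dots,X_{jk})$, form $\hat Q=\lambda^{-1}\sum_j\prod_{i\le k}(\psi(X_{ji})-\hat p_i)$.
3. For each of $\lambda$ further certificates, toss a coin with success probability $\prod_{i<k}\psi(X_i)$. The number of successes is $S\sim\mathrm{Bin}(\lambda,T)$, where $T=\mathbb E\prod_{i<k}\psi(X_i)$.
4. Let $J$ indicate that the sum of $\psi(X^-)-\psi(X^+)$ over $\lambda$ rounds is positive.

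Put $G_0=(\lambda+1)/(S+1)$ and $G=JG_0$. The estimator is

$$\hat p=\frac1k\Bigl(\sum_{i\le k}\hat p_i+G\hat Q\Bigr). \tag{2}$$

*Unbiasedness and a variance bound.* Let $u=\psi-p$ and $e_i=\hat p_i-p$. Then $P_1u=0$ and $P_1u^2\le b$. Also $P_yu^2\le v$ for both classes, and $\mathbb Ee_i^2\le Cv/\lambda$.

For $A\subseteq\{1,\dots,k\}$, define $e_A=\prod_{i\in A}e_i$ and $U_A=\lambda^{-1}\sum_j\prod_{i\in A}u(X_{ji})$. Write $[k]$ for the full set. Conditioning on the hidden labels gives

$$\mathbb EU_{[k]}=0,\quad \mathbb EU_{[k]}^2\le \frac{bv^{k-1}}\lambda,\quad \mathbb EU_A^2\le v^{|A|},\quad \operatorname{Var}U_A\le \frac{v^{|A|}}\lambda.$$

For $|A|=k-1$, it also gives

$$\mathbb EU_A=D:=\omega(q-p)^{k-1},\qquad \omega=\Pr(Y_1=\dots=Y_{k-1}=0).$$

Here $\omega>0$ by the minimality of $k$. Expanding (2), we obtain

$$k(\hat p-p)=GU_{[k]}+\sum_i e_i\bigl(1-GU_{[k]\setminus i}\bigr)+\sum_{|A|\ge2}(-1)^{|A|}G\,e_A\,U_{[k]\setminus A}.$$

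The variables $e_1,\dots,e_k$, the variable $G$ and the family $(U_A)$ are mutually independent. So every term has mean zero, and $\hat p$ is unbiased.

Put $\rho=v^{k-1}\mathbb EG^2/\lambda$. The three kinds of terms have second moments at most $\rho b$, $\ C(v/\lambda)(\mathbb E(1-GD)^2+\rho)$ and $C\rho v/\lambda$, respectively. Therefore

$$\operatorname{Var}\hat p\le C(\rho b+\Lambda),\qquad \Lambda=\frac v\lambda\bigl(\rho+\mathbb E(1-GD)^2\bigr). \tag{3}$$

*Bounding $\rho$.* For $T>0$, Appendix A shows that

$$\mathbb EG_0^2\le\min\Bigl(\frac{2\lambda}T,\frac{12}{T^2}\Bigr),\qquad \mathbb E(1-TG_0)^2\le5\min\Bigl(1,\frac1{\lambda T}\Bigr). \tag{4}$$

The summands defining $J$ lie in $[-1,1]$. They have mean $(\theta_+-\theta_-)(q-p)$ and second moment at most $2v$. Bernstein's inequality gives

$$\Pr(J=1)\le e^{-c\lambda v}\ \text{ if }p\ge2q,\qquad \Pr(J=0)\le e^{-c\lambda v}\ \text{ if }q\ge2p. \tag{5}$$

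If $p\ge2q$, then $G\le2\lambda J$ yields $\rho\le4(\lambda v)^{k-1}e^{-c\lambda v}\le C$. If $p<2q$, then $T\ge\omega q^{k-1}\ge cv^{k-1}$, and (4) yields $\rho\le C$. So $\rho\le C$ in all cases.

*Bounding $\Lambda$ when $p\ge q/2$.* Here $v\le3p$. Since $D^2\le v^{2k-2}$,

$$\Lambda\le \frac{Cv}\lambda+2\rho v^k\le C\Bigl(\frac p\lambda+p^2\Bigr)\le C\bigl(p^2+\lambda^{-2}\bigr)\le C\Bigl(b+\frac1{m\lambda}\Bigr).$$

*Bounding $\Lambda$ when $p<q/2$.* Here $T\ge cv^{k-1}$, so $\lambda T\ge c(mv)^{k-1}$ and

$$\min\bigl(1,1/(\lambda T)\bigr)\le C/(mv).$$

By (4) and (5), each of $\rho$, $\mathbb E(1-TG_0)^2$ and $\Pr(J=0)$ is at most $C/(mv)$.

Conditioning on the labels gives $0\le T-\omega q^{k-1}\le pv^{k-2}$, and hence $|T-D|\le kpv^{k-2}$. We also have

$$\mathbb E(1-GD)^2\le\Pr(J=0)+2\,\mathbb E(1-TG_0)^2+2(T-D)^2\,\mathbb EG_0^2.$$

Consequently,

$$\Lambda\le\frac C{m\lambda}+\frac{Cv}\lambda\cdot p^2v^{2k-4}\cdot\frac\lambda T\le\frac C{m\lambda}+Cp^2v^{k-2}\le C\Bigl(b+\frac1{m\lambda}\Bigr).$$

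Substituting into (3) completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Put $\lambda=\lceil\delta^{-(1-1/s)}\rceil$. Let $h=g(\cdot,1)$, $\mu=P_1h$ and $\sigma^2=\operatorname{Var}_{P_1}h$. We first estimate $\mu$ without bias from $C\lambda$ rounds, with variance at most $C(\sigma^2+\delta)$.

If $s_1=1$, use one instance known to be positive. If $s_1=\infty$, then $\lambda\ge1/\delta$, and the average of $\lambda$ copies of $\ell(h)$ suffices.

Otherwise let $k=s_1$, and note that $\lambda^{-k/(k-1)}\le\delta$ because $k\le s$. We center $h$ at an estimated median. Let $H(r)=P_1(h\le r)$, and let $\hat H(r)$ be the average of $\ell(\mathbf 1\{h\le r\})$ over $\lambda$ rounds.

The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] states that an empirical distribution function of $\lambda$ i.i.d. points has uniform error above $x$ with probability at most $2e^{-2\lambda x^2}$. Applying it to $h(X^+)$ and $h(X^-)$ shows that $\sup|\hat H-H|\le1/8$, except with probability $4e^{-c\lambda}$.

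Let $\tau$ be the least $r\in[0,1]$ with $\hat H(r)\ge1/2$. Outside the exceptional event, both $P_1(h\le\tau)$ and $P_1(h\ge\tau)$ are at least $3/8$. This forces $(\tau-\mu)^2\le8\sigma^2/3$. Thus

$$\mathbb E\,P_1(h-\tau)^2\le4\sigma^2+4e^{-c\lambda}\le C(\sigma^2+\delta).$$

On fresh rounds, apply Lemma 1 to the positive and negative parts of $h-\tau$. Return $\tau$ plus the difference of the two estimates. Given $\tau$, this has mean $\mu$ and variance at most $C(P_1(h-\tau)^2+\delta)$. Averaging over $\tau$ gives the required bound.

Treat class $0$ in the same way, and combine the two estimates with weights $\pi_0,\pi_1$. Since $\sum_y\pi_y\operatorname{Var}_{P_y}g(\cdot,y)\le\operatorname{Var}_Pg$, the result has variance at most $C(\operatorname{Var}_Pg+\delta)$. Finally, average $\lfloor M/(C\lambda)\rfloor$ independent copies. ∎

**Remark 1.** The estimator reads $g$ only at the observed instances, with both labels. It is unbiased for every choice of $\delta$. It is nonlinear in $g$, so repeated use requires control of its range.

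### 4.2 Emulate a Supervised Procedure

**Theorem 2.** *For every design and all $N,M\ge1$, the following hold.*

*(a) There is a procedure that, given any $\phi$, returns $\hat F$ with*

$$\sup_{P_0,P_1}\mathbb E\bigl(\hat F-F_\phi(P)\bigr)^2\le C\min\Bigl(1,\frac{N^{2-1/s}}M\Bigr).$$

*(b) For some $\phi$ on a three-point instance space, every estimator has worst-case mean squared error at least $c\min(1,N^{2-1/s}/M)$.*

*(c) Suppose the design is an MIL design in which a positive bag can contain a negative instance. Then for some such $\phi$, every pooled estimator has worst-case mean squared error at least $c\min(1,N^2/M)$.*

*Proof of (a).* We may assume that $M$ exceeds a large constant times $N^{2-1/s}$. Split the rounds into $N$ independent blocks $W_1,\dots,W_N$ of $\lfloor M/N\rfloor$ rounds. Each block includes its own auxiliary randomness.

Apply Theorem 1 with $\delta=1/N$ to $(g+1)/3$. For $g$ with values in $[-1,2]$, this gives an unbiased estimator $\mathcal E_W[g]$ of $Pg$ with

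$$\operatorname{Var}\mathcal E_W[g]\le\kappa\Bigl(\operatorname{Var}_Pg+\frac9N\Bigr),\qquad \kappa=\frac{CN^{2-1/s}}M\le\frac19. \tag{6}$$

We remove the arguments of $\phi$ one at a time. Put $\phi_0=\phi$ and

$$\tilde\phi_i(z_{i+1},\dots,z_N)=\mathcal E_{W_i}\bigl[\phi_{i-1}(\cdot,z_{i+1},\dots,z_N)\bigr].$$

Let $\phi_i$ be $\tilde\phi_i$ clipped to $[-1,2]$. Return the number $\phi_N$ clipped to $[0,1]$. All these functions are jointly measurable, by the explicit construction in Section 4.1.

For the analysis, draw $Z_1,\dots,Z_N$ i.i.d. from $P$, independently of the blocks. Let $V_i$ and $\tilde V_i$ be the values of $\phi_i$ and $\tilde\phi_i$ at $(Z_{i+1},\dots,Z_N)$. Given $W_1,\dots,W_{i-1}$ and $Z_{i+1},\dots,Z_N$, the variables $V_{i-1}$ and $\tilde V_i$ have the same conditional mean. Call it $\bar V_i$, and set

$$d_i=\mathbb E(V_{i-1}-\bar V_i)^2,\qquad r_i=\mathbb E(\tilde V_i-\bar V_i)^2.$$

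By (6), $r_i\le\kappa(d_i+9/N)$.

*The total noise is small.* Clipping does not increase absolute values. Therefore

$$\mathbb EV_i^2\le\mathbb E\bar V_i^2+r_i=\mathbb EV_{i-1}^2-d_i+r_i.$$

Summing over $i$ gives $(1-\kappa)\sum_i d_i\le1+9\kappa$. So $\sum_i d_i\le3$, and

$$\sum_i r_i\le12\kappa. \tag{7}$$

*The total clipping is small.* Let $\Phi(x)=\operatorname{dist}(x,[0,1])^2$. This function is convex and has a $2$-Lipschitz derivative. Taylor's inequality and Jensen's inequality give

$$\mathbb E\Phi(\tilde V_i)\le\mathbb E\Phi(\bar V_i)+r_i\le\mathbb E\Phi(V_{i-1})+r_i.$$

Outside $[-1,2]$ we have $|\Phi'|\ge2$, so $\Phi(V_i)\le\Phi(\tilde V_i)-2|V_i-\tilde V_i|$. Since $\Phi(V_0)=0$, summing gives

$$\sum_i\mathbb E|V_i-\tilde V_i|\le6\kappa. \tag{8}$$

*The error of the output.* Let $\mathcal F_i=\sigma(W_1,\dots,W_i)$ and $F_i=\mathbb E[V_i\mid\mathcal F_i]$. Then $F_0=F_\phi(P)$ and $F_N=\phi_N$. Because $W_i$ is independent of the variables that determine $\bar V_i$, we have $\mathbb E[\bar V_i\mid\mathcal F_i]=F_{i-1}$. Hence $F_i-F_{i-1}=\xi_i+\zeta_i$, where

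$$\xi_i=\mathbb E[\tilde V_i-\bar V_i\mid\mathcal F_i],\qquad \zeta_i=\mathbb E[V_i-\tilde V_i\mid\mathcal F_i].$$

The $\xi_i$ are martingale differences, so (7) gives $\mathbb E(\sum_i\xi_i)^2\le12\kappa$. By (8), $\mathbb E|\sum_i\zeta_i|\le6\kappa$. The final clipping ensures that

$$|\hat F-F_\phi(P)|\le\Bigl|\sum_i\xi_i\Bigr|+\min\Bigl(1,\Bigl|\sum_i\zeta_i\Bigr|\Bigr).$$

The mean squared error is therefore at most $24\kappa+12\kappa=36\kappa$. ∎

**Remark 2.** The procedure evaluates $\phi$ at most $(CM/N)^N$ times. Appendix B shows that exponentially many evaluations are unavoidable for a black-box procedure, however many bags it has.

### 4.3 Transfer Sample Complexity

Let $\mathcal P$ be any family of pairs $(P_0,P_1)$. Let $N_{\mathcal P}(\epsilon)\ge1$ be the least number of labeled instances with which some learner has expected $0$–$1$ risk within $\epsilon$ of the Bayes risk throughout $\mathcal P$. Define $M_{\mathcal P}(\epsilon)$ in the same way for rounds of bags. Learners may output any classifier.

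**Theorem 3.** *For every family $\mathcal P$ and every $\epsilon\in(0,1)$,*

$$M_{\mathcal P}(4\epsilon)\le C\,N_{\mathcal P}(\epsilon)^{2-1/s}\log(2/\epsilon).$$

*The exponent is optimal. For every $N$, there are a two-member family and an $\epsilon\asymp1/N$ with $N_{\mathcal P}(\epsilon)\le CN$ and $M_{\mathcal P}(4\epsilon)\ge cN^{2-1/s}$.*

*Proof of the upper bound.* Take a supervised learner with $N=N_{\mathcal P}(\epsilon)$. Let $F_x$ be the probability that it predicts $1$ at $x$.

With $CN^{2-1/s}$ rounds, Theorem 2(a) estimates $F_x$ with mean squared error at most $1/144$. The error is then below $1/6$ with probability at least $3/4$. The median of $C\log(2/\epsilon)$ independent copies has error below $1/6$ with probability at least $1-\epsilon$. Predict $1$ when this median exceeds $1/2$. The same bags serve for every $x$.

Let $r_x$ be the probability that the supervised learner disagrees with the Bayes classifier at $x$. If $r_x\le1/3$, our classifier disagrees with probability at most $\epsilon$. In every case, it disagrees with probability at most $3r_x+\epsilon$.

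Excess risk is the integral of this disagreement against the measure $|\pi_1P_1-\pi_0P_0|$, whose mass is at most one. The expected excess risk is thus at most $4\epsilon$. ∎

## 5 Optimality

### 5.1 Choose the Hard Distributions

One family proves all the lower bounds. Exchanging the class names if needed, assume $s=s_1$. Let $\mathcal X=\{1,2,3\}$ and $\eta=\pi_0/(16N)$. For $q\in(0,1/4]$ and $w\in[-1,1]$, put

$$P_0=\Bigl(q,\ \frac{\pi_1}4,\ 1-q-\frac{\pi_1}4\Bigr),\qquad P_1^w=\Bigl((2+w)\eta,\ \frac{\pi_0}4-w\eta,\ 1-\frac{\pi_0}4-2\eta\Bigr).$$

The points $2$ and $3$ have probability at least $c$ under both classes. Write $P^w$ for the law of a labeled instance, and $\mathrm{TV}$ for total variation distance.

**Lemma 2.** *Let $q=N^{-1/s}/4$. The Fisher information about $w$ in one round is at most $CN^{-2+1/s}$. Consequently, the laws of $M$ rounds under $w$ and $w'$ satisfy*

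$$\mathrm{TV}\le C|w-w'|\sqrt{M/N^{2-1/s}}.$$

*Proof.* Put $p=(2+w)\eta$, so that $\eta\le p\le3\eta\le q$. Fix a type of size $n$, and let $\nu$ be the largest number of negative labels that it can contain. The probability of a bag $x\in\{1,2,3\}^n$ is

$$f_x=\sum_y\Pr(y)\prod_iP_{y_i}(x_i).$$

Let $j$ be the number of coordinates of $x$ equal to $1$, and let a dot denote differentiation in $p$. Each factor has derivative $0$ or $\pm1$.

Suppose $j\le\nu$. By exchangeability, some label vector of positive probability is zero at all $j$ of these coordinates. Hence $f_x\ge cq^j$. Also $|\dot f_x|\le nq^{\max(j-1,0)}$. It follows that

$$\dot f_x^2/f_x\le C/q\le CN^{1/s}.$$

Suppose $j>\nu$. Then $\nu<n$, so this type supplies a certificate of size $\nu+1$. Thus $j\ge\nu+1\ge s$. At least one of the $j$ coordinates must be positive, so $f_x\le pq^{s-1}$. Every nonconstant factor is at least $\eta$, so $|\dot f_x|\le nf_x/\eta$. It follows that

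$$\dot f_x^2/f_x\le Cq^{s-1}/\eta\le CN^{1/s}.$$

Sum over $x$ and over the types, and multiply by $(dp/dw)^2=\eta^2$. This proves the information bound.

By Cauchy–Schwarz, the squared Hellinger distance $\sum(\sqrt f-\sqrt{f'})^2$ for one round is at most $(w-w')^2/4$ times the largest Fisher information. This quantity is subadditive over independent rounds, and it bounds $\mathrm{TV}^2$. ∎

**Lemma 3.** *In the setting of Theorem 2(c), let $q=\pi_1/4$. The laws of the two pools under $w$ and $w'$ satisfy $\mathrm{TV}\le C|w-w'|\sqrt M/N$.*

*Proof.* The negative pool is independent of the positive pool, and its law does not depend on $w$. In the positive pool, condition on all hidden labels. Condition also on the number $K$ of negative instances that fall in $\{1,2\}$. The number of these that equal $1$ is $\mathrm{Bin}(K,1/2)$.

Change the laws of the positive instances from $P_1^w$ to $P_1^{w'}$ one at a time. There are at most $CM$ changes, and each moves mass $\eta|w-w'|$ between the points $1$ and $2$. Each change therefore alters the law of the pool by at most

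$$\eta|w-w'|\;\mathrm{TV}\bigl(\mathrm{Bin}(K,\tfrac12),\,1+\mathrm{Bin}(K,\tfrac12)\bigr)\le\frac{\eta|w-w'|}{\sqrt{K+1}}.$$

Here we used that the distance between a unimodal law on the integers and its unit shift equals its largest atom.

The variable $K$ stochastically dominates $\mathrm{Bin}(M,c)$. Hence $\mathbb E(K+1)^{-1/2}\le(cM)^{-1/2}$, which proves the lemma. ∎

### 5.2 Lower Bounds

*Theorem 1.* Take $N=\lceil1/\delta\rceil$, and let $g$ indicate the labeled instance $(1,1)$. Then $P^wg=\pi_1(2+w)\eta$ and $\operatorname{Var}_{P^w}g\le\delta$. By Lemma 2 and the Cramér–Rao inequality, every unbiased estimator has variance at $w=0$ of at least

$$\frac{(\pi_1\eta)^2}{CMN^{-2+1/s}}\ge\frac{c\,\delta^{1/s}}M. \qquad ∎$$

*Theorem 2(b) and (c).* Let $\phi$ indicate that some $z_i$ equals $(1,1)$. This is the prediction at the point $1$ of the learner that memorizes its positive examples. We have

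$$F_\phi(P^w)=1-\bigl(1-\pi_1(2+w)\eta\bigr)^N,$$

whose derivative in $w$ is at least $c$.

Compare the parameters $\pm w_0$, where $w_0=c\min(1,\sqrt{N^{2-1/s}/M})$. By Lemma 2, the data laws satisfy $\mathrm{TV}\le1/2$. Any test between them then errs with probability at least $1/4$ under one of them. Hence the worst-case mean squared error is at least $cw_0^2$. This proves (b). Lemma 3, with $w_0=c\min(1,N/\sqrt M)$, proves (c). ∎

*Theorem 3.* Take the two members $w=\pm1$, with $q$ as in Lemma 2. Since

$$\pi_1P_1^w(2)-\pi_0P_0(2)=-\pi_1w\eta,$$

their Bayes classifiers disagree at the point $2$. A mistake there costs $\pi_1\eta$. If $M\le cN^{2-1/s}$, Lemma 2 gives $\mathrm{TV}\le1/2$. Every bag learner then has expected excess risk at least $\pi_1\eta/4$ on one member.

A supervised learner can count the occurrences of $(1,1)$, which have probability $\pi_1\eta$ or $3\pi_1\eta$. By Chebyshev's inequality, $CN$ examples identify the member with error probability at most $1/80$. Using the wrong member's Bayes classifier costs at most $\pi_1\|P_1^1-P_1^{-1}\|_1=4\pi_1\eta$. So this learner has expected excess risk at most $\epsilon=\pi_1\eta/20$. Since $4\epsilon<\pi_1\eta/4$, the claim follows. ∎

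### 5.3 Compared Forms of Supervision

By Theorem 2, root mean squared error $\epsilon\le c$ takes $\Theta(N^{2-1/s}/\epsilon^2)$ rounds. Table 1 lists some cases.

| Supervision | Certificate size $s$ | Rounds, multiplied by $\epsilon^2$ |
|---|---|---|
| Instance labels | $1$ | $\Theta(N)$ |
| Standard MIL, bags of size $2$ | $2$ | $\Theta(N^{3/2})$ |
| Standard MIL, bags of size $n$ | $n$ | $\Theta(N^{2-1/n})$ |
| MIL, fewest possible positives $r$ | $n-r+1$ | $\Theta(N^{2-1/s})$ |
| Two known positive counts $k_1<k_2$ | $1+\max(k_1,n-k_2)$ | $\Theta(N^{2-1/s})$ |
| MIL with randomly flipped bag labels | $\infty$ | $\Theta(N^2)$ |
| Standard MIL with $n\ge2$, pooled methods | not applicable | $\Omega(N^2)$ |

*Table 1: The worst-case cost of emulating a procedure that uses $N$ labeled instances.*

With several bag sizes, the smallest certificate determines the exponent. The benchmark of Peng and Zhang uses sizes from $1$ to $9$, so it contains positive singletons and has $s=1$. Removing only those bags raises the exponent from $1$ to $3/2$. Pooled methods, including IMIL, have exponent at least $2$ with or without them.

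## 6 Conclusion

This work determines how many bags it takes to reproduce the expected output of an arbitrary supervised procedure. With bags of size $n$, the cost of $N$ instance labels is $N^{2-1/n}$ bags, and achieving it requires the grouping of instances. In a general design, $n$ is replaced by the certificate size.

The results are statistical, and we report no experiments. They assume known class proportions and conditionally independent instances. We have not optimized the dependence of the constants on the design, and the bounds of Theorem 3 differ by a logarithmic factor.

## A Proof of the Binomial Bounds

Let $S\sim\mathrm{Bin}(\lambda,T)$ with $T>0$, and let $G_0=(\lambda+1)/(S+1)$. Shifting the index in the binomial sum gives

$$\mathbb E[TG_0]=1-(1-T)^{\lambda+1},\qquad \mathbb E\frac1{(S+1)\cdots(S+j)}\le\frac1{T^j(\lambda+1)\cdots(\lambda+j)}.$$

Since $G_0\le2\lambda$, the first identity yields $\mathbb EG_0^2\le2\lambda/T$. Next,

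$$\frac1{(S+1)^2}\le\frac1{(S+1)(S+2)}+\frac3{(S+1)(S+2)(S+3)},$$

so $\mathbb E(TG_0)^2\le1+3/(\lambda T)$. Hence

$$\mathbb E(1-TG_0)^2\le2(1-T)^{\lambda+1}+\frac3{\lambda T}\le\frac5{\lambda T}.$$

If $\lambda T\le1$, then $0\le TG_0\le2$, and the left side is at most $1$. This proves the second bound in (4). It also gives $\mathbb E(TG_0)^2\le2+2\cdot5=12$, which completes the first. ∎

## B The Number of Black-box Evaluations

**Proposition 1.** *Consider standard MIL with bag size $n\ge2$. Suppose a procedure accesses $\phi$ only by evaluating it, and uses a number of rounds that does not depend on $\mathcal X$. If its mean squared error is at most $1/100$ for all finite $\mathcal X$, all $\phi$ and all $P$, then for large $N$ it makes at least $e^{cN}$ evaluations in the worst case.*

*Proof.* Let $\mathcal X=\{1,\dots,K\}\times\{0,1\}$. Draw independent uniform bits $\beta_j(0),\beta_j(1)$ for $j\le K$, and let $P_y$ be uniform on the points $(j,\beta_j(y))$.

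Call an $N$-tuple *valid* if its entries with label $1$ number at least $\pi_1N/2$, have distinct indices $j$, and all have the form $(j,\beta_j(1))$. Compare $\phi=0$ with $\phi=\mathbf 1\{\text{valid}\}$. For large $N$ and $K$, their expectations differ by at least $3/4$. By Markov's inequality, the procedure distinguishes them with total variation at least $4/5$.

Couple the two runs. They agree until a valid tuple is evaluated. In the run with $\phi=0$, the evaluated tuples depend only on the bags and on the procedure's randomness.

As $K\to\infty$, the observed indices are all distinct with probability tending to one. On that event, the observed bits are uniform and independent of the hidden labels. Given the bags, the bits $\beta_j(1)$ therefore split into independent groups of size at most $n$: one group per positive bag, and singletons for all other indices. Each bit takes any specified value with probability at most $(1+\theta_+)/2<1$.

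A tuple that could be valid involves at least $\pi_1N/(2n)$ groups. It is thus valid with conditional probability at most

$$\bigl((1+\theta_+)/2\bigr)^{\pi_1N/(2n)}.$$

A union bound over the evaluations, followed by $K\to\infty$, proves the proposition. ∎
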